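# Finitely many stick–slip transitions in the Riemannian optimal control of analytic manipulators with dry friction

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a fully actuated manipulator with Coulomb friction in every joint. The data are real-analytic, with standard growth conditions, and the torques are unconstrained. The running cost is half the squared Riemannian norm of the torque plus a nonnegative function of the state. We prove that every locally optimal motion between two given states has finitely many stick–slip transitions and is piecewise analytic. No condition is imposed on the inertial coupling or on the transitions. For global minimizers, the number of transitions is bounded on compact sets of boundary data that oblige every joint to move, and the value function is subanalytic at such data. A covariant adjoint equation with junction conditions follows.

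## Introduction

The mass tensor of a manipulator is a Riemannian metric, and it gives an intrinsic way to measure torques. Dubois, Ramírez-de-Ávila and Rojas-Quintero [9] derive Pontryagin's adjoint equation in covariant form for invariant costs. They note that the advantage of the Riemannian quadratic cost is not evident, and they name dry friction as a next step.

Dry friction changes the nature of the problem. The adjoint state jumps when a joint reverses [8]. Optimal motions of a servomotor are computed by joining smooth arcs [12], and general necessary conditions for related nonsmooth dynamics involve measures [4]. To extend the equation of [9] arc by arc, one must know that the arcs are finite in number. Analyticity alone does not ensure this in optimal control, as Fuller's chattering phenomenon shows [10, 14]. Here any number of coupled joints may reach their friction thresholds together, with contacts of any order.

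We prove that the Riemannian quadratic cost excludes chattering under the hypothesis (H) below. For global minimizers, we also bound the number of transitions locally uniformly in the boundary data, provided no joint has to start and finish at rest at the same position. The optimal control problem then reduces exactly to finitely many finite-dimensional problems.

The closest results that we know concern autonomous first-order actions with a discontinuous potential. Ambrosio, Baradat and Brenier [1] obtain finitely many shocks for one-dimensional Monge–Ampère gravitation. R. Colombo [5] extends this to higher dimension under a geometric condition. The comparison with chords in Proposition 3 is in their spirit. Our main difficulty is different: the jumps of the potential vary along the motion and may vanish to any order. We use Weiss's monotonicity formula [13], the energy method for dead cores [6], Sussmann's Noetherian argument [11], and the counting of scales of Cheeger and Naber [3]. Examining contacts order by order goes back to Ballard's work on uncontrolled systems [2].

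Section 1 sets the problem. Section 2 shows that many transitions must occupy many scales around one instant. Sections 3 to 5 exclude this by induction on the joints. The theorems are stated in Section 6.

## 1) Dry friction and the Riemannian cost

The joint variables are $q\in\mathbb R^n$, with angles lifted to the real line, and $\zeta=\dot q$. The data are the mass tensor $M(q)$, a force field $\psi(q,\zeta)$ that may include gravity and viscous friction, thresholds $\mu_i(q,\zeta)$, and a state cost $\ell(q,\zeta)$. We write $|x|_M^2=x\cdot Mx$ and assume throughout:

**(H)** The data are real-analytic, $M\ge c\,\mathrm{Id}$ with $c>0$, $\ |\psi|_M\le C(1+|\zeta|_M)$, $\ \mu_i>0$ and $\ell\ge0$.

Put $\mu=\mathrm{diag}(\mu_i)$ and $h=M(\Gamma(\zeta,\zeta)-\psi)$, where $\Gamma$ denotes the Christoffel symbols. A *motion* is a triple $(q,s,u)$ with $q\in H^2(0,T)$ and

$$M\dot\zeta+h+\mu s=u,\qquad s_i\in\operatorname{Sgn}\zeta^i,\qquad \operatorname{Sgn}0=[-1,1].\tag{1}$$

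Given the data $(T,q_0,\zeta_0,q_T,\zeta_T)$, with $T>0$, we minimize

$$J=\int_0^T\mathcal L(q,\zeta,\dot\zeta,s)\,dt,\qquad \mathcal L=\tfrac12|u|^2_{M^{-1}}+\ell .\tag{2}$$

A *local minimizer* is optimal among the motions with the same data whose $q$ is $C^1$-close to its own. Let $\mathcal O$ be the open set of data with $(q_T^i-q_0^i,\zeta^i_0,\zeta^i_T)\ne0$ for every $i$.

The role of the Riemannian norm appears on expanding the square:

$$\mathcal L=\tfrac12|\dot\zeta|_M^2+h\cdot\dot\zeta+\sum_i\mu_i\frac{d}{dt}|\zeta^i|+\tfrac12|h+\mu s|^2_{M^{-1}}+\ell\quad\text{a.e.}\tag{3}$$

When the coefficients are frozen, the product of friction and acceleration is a total derivative, whatever the coupling.

By (3), along a local minimizer $s(t)$ is almost everywhere the unique minimizer of $|h+\mu s|_{M^{-1}}$ on $\operatorname{Sgn}\zeta(t)$. We define $s(t)$ in this way for every $t$. A joint then has five *regimes*: it slides in either direction, it is locked with $|s_i|<1$, or it is at rest with $s_i=\pm1$. A *switching time* is a time near which the regime of some joint is not constant.

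From now on, $\mathcal K$ is either one local minimizer or the set of all global minimizers with data in a compact subset of $\mathcal O$. A joint is *idle* if $\zeta^i\equiv0$, which can happen only in the first case. Variations always leave idle joints at rest.

**Proposition 1. Existence and first variations**

A global minimizer exists for all data. Each motion of $\mathcal K$ has an adjoint state $\rho$, with $\dot\rho=\partial_q\mathcal L$, such that the following holds with constants uniform on $\mathcal K$.

Let $(\tilde\zeta,\tilde s)=(\zeta+\delta\zeta,s+\delta s)$ satisfy the friction law on a short interval $I$. Assume $\delta\zeta=0$ at the ends of $I$ and $\|\delta\|^2:=\int_I|\delta\dot\zeta|^2+|\delta s|^2\le1$. Then

$$\int_I\Big[\mathcal L(q,\tilde\zeta,\dot{\tilde\zeta},\tilde s)-\mathcal L(q,\zeta,\dot\zeta,s)-\rho\cdot\delta\zeta\Big]\ge-C|I|\,\|\delta\|^2 .\tag{4}$$

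Moreover,

$$\dot u_i=\partial_{\zeta^i}\mathcal L-\rho_i\quad\text{on }\{\zeta^i\neq0\},\tag{5}$$

$$H=\tfrac12|\dot\zeta|_M^2-\tfrac12|h+\mu s|^2_{M^{-1}}+\rho\cdot\zeta-\ell\quad\text{is constant},\tag{6}$$

and $q,\zeta,\dot\zeta,u,\rho,\dot\rho$ are bounded.

• *Proof of Proposition 1.* Friction dissipates energy, so $\frac d{dt}|\zeta|_M\le|u|_{M^{-1}}+C(1+|\zeta|_M)$. A bound on $J$ therefore bounds $q$ in $H^2$. Cubic interpolation gives motions whose cost is locally bounded in the data. Along a minimizing subsequence, $\zeta$ converges uniformly and $\dot\zeta,s,u$ converge weakly. The friction law, written $|s_i|\le1$ and $s_i\zeta^i=|\zeta^i|$, passes to the limit. This gives existence.

Regard $J$ as a function of $(\zeta,s)$, with $q=q_0+\int\zeta$. For each joint that is not idle, $|\zeta^i|\ge c$ on an interval of length at least $c$, uniformly on $\mathcal K$. Choose there a bump $\chi_i$ of integral 1, uniformly bounded in $C^1$. Adding a small multiple $c_i\chi_i$ to $\zeta^i$ preserves the friction law and moves $q^i(T)$ by $c_i$. Set $\kappa_i=\partial J/\partial c_i$, with $\kappa_i=0$ for idle joints, and define $\rho$ by $\rho(T)=\kappa$.

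For a variation as in (4), put $\Delta=\int\delta\zeta$. Both $|\Delta|$ and $\sup|\delta q|$ are at most $|I|^{3/2}\|\delta\|$. Restore the endpoint by taking $c_i=-\Delta^i$. The variation changes $\partial J/\partial c_i$, and also $\partial_q\mathcal L$ in $L^1$, by $O(\|\delta\|)$. Minimality thus gives
$$J(\tilde\zeta,\tilde s)-J(\zeta,s)\ge\kappa\cdot\Delta-C|I|\|\delta\|^2 .$$
Up to an error of the same size, the contribution of $\delta q$ to the left side is $\int\dot\rho\cdot\delta q=\kappa\cdot\Delta-\int\rho\cdot\delta\zeta$. This proves (4). Equation (5) follows because $\partial_{\dot\zeta}\mathcal L=u$.

Finally, reparametrize $(\zeta,s)$ by $t\mapsto t+\varepsilon\varphi(t)$, with $\varphi$ compactly supported, and restore the endpoint with the bumps. After the change of variable, the cost is smooth in $\varepsilon$. Its derivative at 0 is $-\int H\dot\varphi$, where $H=u\cdot\dot\zeta+\rho\cdot\zeta-\mathcal L$. This is (6). The mean of $H$ is bounded, so $\dot\zeta$ is bounded, and the other bounds follow. □

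## 2) Counting scales

In Sections 2 to 5, we suppose that the number of switching times is not bounded on $\mathcal K$. We choose motions indexed by $N$, possibly all equal, each with at least $N$ switching times. We omit the index and pass freely to subsequences. Constants do not depend on $N$, and $o(\cdot)$ refers to $N\to\infty$, uniformly in time.

Take $N$ switching times. Bisect their convex hull, keep the more populated half, and repeat until one point remains. Each successive set contains a point whose distance to this last point is comparable to the diameter of the set. Hence at least $c\log N$ dyadic scales around the last point contain a switching time.

Place this point at $t=0$. We may suppose that half of these scales lie on its right. Indeed, time reversal gives the same problem with $\mu$ replaced by $-\mu$, and the sign of $\mu$ is not used in Sections 2 to 5.

A *window* is an interval $[t,2t]$. A *range* is a sequence of intervals $[t_-,t_+]$, with $0<t_-<t_+\to0$, in which the number of dyadic windows containing a switching time tends to infinity. We have just found a range. Three operations produce subranges.

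**(R1)** We may remove from both ends a number of windows that tends slowly to infinity. We do this after each step. Properties already proved then hold on $[t/K,Kt]$ for every fixed $K$ and every $t$ in the new range.

**(R2)** If a range is cut into boundedly many intervals, one of them is a range. By a diagonal argument, if a bounded function is nondecreasing up to $o(1)$, its oscillation is $o(1)$ on a subrange.

**(R3)** Call $\Phi\ge0$ *persistent* if, for each $\varepsilon>0$, there is $c>0$ such that $\Phi(t)\ge\varepsilon$ implies $\Phi\ge c$ on $[t,t_+]$ for large $N$. Then there is a subrange on which either $\Phi\ge c>0$ or $\Phi=o(1)$. To see this, cut at the first time when $\Phi\ge\varepsilon$. If the right part is a range for no $\varepsilon$, let $\varepsilon\to0$ slowly.

**Proposition 2. Convergence to a ray**

On intervals $I\subset(0,o(1))$, let $B(t)$ be symmetric, uniformly Lipschitz and convergent to $B_*>0$. Let $z$ be Lipschitz for each $N$, with $|z|\le Ct$ and $\int_t^{2t}|\dot z|^2\le Ct$. Suppose that

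$$\frac d{dt}(B\dot z)_i=e_i+e_i'\quad\text{on }\{z_i\ne0\},\tag{7}$$

where $e_i,e_i'$ are bounded for each $N$, $\ \int_I|e_i|=o(1)$ and $z_ie_i'\ge0$. Suppose also that, for each $i$, either $e_i'=0$ or $z_i=o(t)$.

(a) If $\int|\dot z-z/t|^2\,dt/t=o(1)$ on windows, then $z/t$ converges uniformly on $I$ to a constant vector.

(b) If $I$ is a range, the hypothesis of (a) holds on a subrange.

• *Proof of Proposition 2.* (a) The function $Z=z/t$ is constant on each window up to $o(1)$, and $\dot z=Z+o(1)$ there in mean square. By (7), $(B_*Z)_i$ is therefore constant up to $o(1)$ on any interval where $|Z_i|\ge\varepsilon$.

Among all limits of values of $Z$, choose one, $\beta$, whose support $\Sigma$ has the largest cardinality. Take a small ball around $\beta$ in which the coordinates indexed by $\Sigma$ stay away from zero. If $Z$ left this ball, its exit points would have a limit $\beta'\ne\beta$ with support $\Sigma$ and $(B_*(\beta'-\beta))_\Sigma=0$. This contradicts $B_*>0$. The ball is arbitrarily small, so (a) follows.

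(b) Each product $z_i(B\dot z)_i$ is Lipschitz, including at the zeros of $z_i$. For $V=z\cdot B\dot z/t-|z|_B^2/(2t^2)$, we obtain
$$\dot V\ge\frac1t\Big|\dot z-\frac zt\Big|_B^2-C\Big(1+\sum_i|e_i|\Big).$$
Since $V$ is bounded at some point of each window, $\int|\dot z-z/t|^2dt/t$ is bounded after (R1). Apply (R2) to its primitive. □

## 3) Reduction to the friction thresholds

A range is *prepared* if there are a partition $S\cup L\cup U$ of the joints and a gauge $\Theta=c_Nt^k\in(0,1]$ with the following properties. The joints of $S$ slide and those of $L$ are locked, with margins

$$|\zeta^i|\ge c\,t\Theta\quad(i\in S),\qquad 1-|s_i|\ge c\,\Theta\quad(i\in L).\tag{8}$$

The joints of $U$ are undecided. After changing the signs of some coordinates, the variables $w_i=\zeta^i$ and $\lambda_i=1-s_i$, for $i\in U$, satisfy

$$w,\lambda\ge0,\qquad w_i\lambda_i=0,\qquad \frac{|w|}t+|\lambda|+\Big(\frac1t\int_t^{2t}|\dot w|^2\Big)^{1/2}=o(\Theta).\tag{9}$$

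**Proposition 3. First reduction**

There is a prepared range with $\Theta=1$.

• *Proof of Proposition 3.* Cut the range at the numbers $|\zeta^i(0)|$. By (R1) and (R2), each ratio $|\zeta^i(0)|/t$ then tends to 0 or to infinity. Put $z_i=\zeta^i$ in the first case and $z_i=\zeta^i-\zeta^i(0)$ in the second. By (5), Proposition 2 applies with $B=M$, $\ e_i=O(1)$ and $e_i'=0$.

On a subrange, $z/t\to\beta$, and $\dot\zeta\to\beta$ in mean square on windows. Let $S$ contain the joints of the second case and the support of $\beta$. They satisfy (8), and the other joints have $\zeta^i=o(t)$.

Let $M_*,h_*,\mu_*$ be the limits of the coefficients, and put $W(s)=\frac12|h_*+\mu_*s|^2_{M_*^{-1}}$. By (3) and (4), competitors with bounded slopes satisfy

$$\int_I\tfrac12|\dot\zeta|^2_{M_*}+W(s)\le\int_I\tfrac12|\dot{\tilde\zeta}|^2_{M_*}+W(\tilde s)+o(|I|).\tag{10}$$

Let $s^*$ minimize $W$ on the face of $[-1,1]^n$ where $s_i=\operatorname{sgn}\zeta^i$ for $i\in S$. Call $t$ *good* if $s^*\in\operatorname{Sgn}\zeta(t)$. Good times form a closed set. At other times $W(s)\ge W(s^*)+c$, by strict convexity.

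Every window contains a good time. Otherwise, keep $\zeta^S$, bring the other velocities to zero by ramps of length $\varepsilon t$ at both ends, and use $s^*$ in between. For small $\varepsilon$, this contradicts (10).

Two good times cannot bound an interval without good times. The chord of $\zeta$, taken with $\tilde s=s^*$, would be admissible and would again contradict (10).

Thus all times are good after (R1), and the definition of $s(t)$ gives $s\to s^*$ uniformly. Take $L=\{i:|s_i^*|<1\}$, and put the remaining joints in $U$. □

## 4) The problem solved by the undecided joints

Fix a prepared range. Put
$$X=(q,\rho,\zeta^S,u_S),\qquad z=(\dot w,\lambda),\qquad \sigma=|w|+|z|.$$
The state $X$ is uniformly Lipschitz, so it converges to a point $X_*$.

We introduce two Schur complements. Let $|x|_B^2$ be the minimum of $|v|_M^2$ under $v_U=x$, $v_L=0$. Let $|x|_D^2$ be the minimum of $|\mu v|^2_{M^{-1}}$ under $v_U=x$, $v_S=0$. Both matrices are positive definite.

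The $S$-components of (1) determine $\dot\zeta^S$, and $\partial_{s_L}\mathcal L=0$ determines $s_L$. After eliminating these variables, there are analytic maps $\mathcal F,\bar u,g,p$ such that

$$\begin{aligned}
\dot X&=\mathcal F(X)+O(\sigma), & u_U&=\bar u(X,w)+B\dot w-\mu\lambda,\\
-\partial_{s_U}\mathcal L&=g(X)+D\lambda-\mu\dot w+O(|w|), &\quad \partial_{\zeta^U}\mathcal L-\rho_U-\frac d{dt}\bar u(X,w)&=p(X)+O(\sigma).
\end{aligned}\tag{11}$$

We write $p,g$ for $p(X(t)),g(X(t))$ and discard $p_i$ for idle joints. By (5),

$$\frac d{dt}(B\dot w)_i=p_i+O(\sigma)\quad\text{on }\{w_i>0\}.\tag{12}$$

Set $\omega(\lambda)=g\cdot\lambda+\frac12|\lambda|_D^2$. At each time, $\lambda$ minimizes $\omega$, with $g$ changed by $O(|w|)$, among nonnegative vectors that vanish on the support of $w$.

For an interval $I$, put $m_I=\sup_I|w|+|I|^{1/2}\|z\|_{L^2(I)}$, and freeze $B$ at one end of $I$.

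**Proposition 4. Comparison inequalities**

(a) Let $(\tilde w,\tilde\lambda)$ be nonnegative, with $\tilde w_i\tilde\lambda_i=0$ and $\tilde w=w$ at the ends of $I$. Assume $|\tilde w|/t+|\tilde\lambda|\le c_0\Theta$ and $\|\delta z\|\le c_0$, where $\delta z=(\dot{\tilde w},\tilde\lambda)-z$, the norm is that of $L^2(I)$, and $c_0$ is small. Then

$$\int_I\tfrac12|\dot w|_B^2+p\cdot w+\omega(\lambda)\le\int_I\tfrac12|\dot{\tilde w}|_B^2+p\cdot\tilde w+\omega(\tilde\lambda)+C|I|^{1/2}m_I\|\delta z\|+C|I|\|\delta z\|^2.\tag{13}$$

(b) Let $\sup I/\inf I$ be bounded. Let $P$ be a set of indices for which $\max_Ip_i\le C\min_Ip_i$ and $p_i\ge\underline p>0$. Put $y=\sum_Pp_iw_i$, and let $y_\partial$ be the sum of its two end values. Let $\lambda^\circ=o(\Theta)$ be a constant nonnegative vector such that $w_i=0$ at both ends whenever $\lambda_i^\circ>0$. Suppose that, on $I$,
$$m_I+|I|\max_{i\notin P}|p_i|\le\eta,\qquad \omega(\lambda)-\omega(\lambda^\circ)\ge c|\lambda-\lambda^\circ|^2-\eta^2 .$$
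Then, for some constant vector $a$,

$$\int_I|\dot w-a|^2+|\lambda-\lambda^\circ|^2+y\le C|I|\eta^2+C\,y_\partial^{3/2}/\underline p .\tag{14}$$

The last term is absent if $P$ is empty.

• *Proof of Proposition 4.* (a) Extend $\delta w$ and $-\delta\lambda$ to variations of $\zeta$ and $s$ by the linear maps that realize the minima defining $B$ and $D$. For $\zeta$, use the frozen map. The margins (8) make these variations admissible.

Expand (4) to second order. The linear terms in $\delta\zeta^S$ vanish by (5), and those in $\delta s_L$ vanish too. Use (11) for the others, integrating $\bar u\cdot\delta\dot w$ by parts. The terms coupling $\dot w$ and $\lambda$ add up to
$$-\sum_i\mu_i\big(\tilde\lambda_i\dot{\tilde w}_i-\lambda_i\dot w_i\big),$$
which is zero almost everywhere by complementarity. The remaining principal terms give the difference of the two integrals in (13). The errors are bounded by a constant times
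$$\int_I\big(\sigma|\delta w|+|w||\delta z|\big)+|I|\big(\|z\|+\|\delta z\|\big)\|\delta z\|.$$
This proves (13).

(b) Take $\tilde\lambda=\lambda^\circ$. For $i\in P$, let $h_i$ be the sum of the end values of $w_i$, and put $l_i=(h_i/\min_Ip_i)^{1/2}$. If $l_i\le|I|/2$, let $\tilde w_i$ go to zero by ramps of length $l_i$ at both ends, and set $a_i=0$. In all other cases, including $i\notin P$, let $\tilde w_i$ be the chord of $w_i$ and let $a_i$ be its slope. Then
$$\int_I|\dot{\tilde w}-a|^2+\sum_Pp_i\tilde w_i\le Cy_\partial^{3/2}/\underline p .$$
Subtracting $a$ from both slopes does not change the difference of the kinetic terms in (13). The terms $p_i\,\delta w_i$ with $i\notin P$ contribute at most $C\eta|I|^{1/2}\|\delta z\|$. Young's inequality gives (14). □

We call the functions $tp_i$ and $g_i$ the *loads* of the variables $w_i$ and $\lambda_i$. They behave like polynomials in time.

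To see this, let $f$ be a component of $p$ or $g$, and let $f^{(j)}$ be its successive derivatives along $\mathcal F$. The ring of analytic germs at $X_*$ is Noetherian, so $f^{(d)}=\sum_{j<d}\alpha_jf^{(j)}$ for some $d$ and analytic $\alpha_j$. Write
$$\sum_{j<d}f^{(j)}(X(t))\frac{(\tau-t)^j}{j!}=\sum_{j<d}c_j(t)\tau^j .$$
Differentiating in $t$, the left side telescopes, and (11) gives $t^j|\dot c_j|\le C(\sum_lt^l|c_l|+\sigma)$.

Thus $g_i$ is a sum of *monomials* $m=c_jt^j$ of degree $k=j$. Likewise $tp_i$ is a sum of monomials $m=c_jt^{j+1}$ of degree $k=j+1$.

During the induction, some loads are declared *strong* and the others *weak*. Let $F(t)$ be the sum of the absolute values of all monomials of weak loads. Each such monomial of degree $k$ satisfies

$$|\dot m-km/t|\le C(F+\sigma).\tag{15}$$

Let $y=\sum p_iw_i$, summed over the strong loads $tp_i$. Define the *amplitude* $A$ by

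$$A(t)^2=\frac{|w(t)|^2}{t^2}+\frac1t\int_t^{2t}\big(|z|^2+y\big)+F(t)^2 .\tag{16}$$

We require that

$$\text{each strong load } f \text{ is positive, is comparable to some }c_Nt^k,\text{ and satisfies }A=o(f).\tag{17}$$

This holds when no load is strong. The pointwise minimality of $\lambda$ gives $|\lambda|\le C(F+|w|)$. It also gives $\lambda_i=0$ when $g_i$ is strong.

**Proposition 5. Doubling of the amplitude**

For $t/2\le t'\le2t$, we have $A(t')\le CA(t)$. Moreover, there is a vector $a(t)$ such that

$$\int_{t/2}^{4t}|\dot w-a(t)|^2+|\lambda|^2+y\le Ct\big(F(t)+tA(t)\big)^2.\tag{18}$$

• *Proof of Proposition 5.* Put $I_r=[t/r,2rt]$ for $1\le r\le4$, and $E(r)=\int_{I_r}|z|^2+y$. By (15), $F\le C(F(t)+m_{I_r})$ on $I_r$. Apply (14) with $\lambda^\circ=0$, with $P$ the set of strong $p_i$, and with $\eta=C(A(t)+(tE(r))^{1/2})$.

We have $t|a|^2\le2tA(t)^2+2\int_{I_r}|\dot w-a|^2$ and $y_\partial\le CE'(r)/t$. Absorbing the term $Ct^2E$, we obtain
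$$E(r)\le C_1tA(t)^2+C\,(E'(r)/t)^{3/2}/\underline p .$$
If $E(2)>2C_1tA(t)^2$, then $(E^{1/3})'\ge ct\underline p^{2/3}$ on $[2,3]$. Hence $E(3)\ge ct^3\underline p^2$, contrary to (17). So $E(2)\le CtA(t)^2$, which gives the doubling inequality.

We may now take $\eta=C(F(t)+tA(t))$ for all $r\le4$. The same argument, applied to $\int_{I_r}y$ for $3\le r\le4$, gives $\int_{I_3}y\le Ct\eta^2$. Choose $r\in[2,3]$ with $y_\partial\le C\eta^2$. Since $\eta=o(t\underline p)$, inequality (14) yields (18). □

If $A$ vanishes somewhere, it vanishes on the whole range. Then $w=\lambda=0$ and no joint switches, which is impossible. Hence $A>0$.

For times $t_N$ in the range, use the variable $\tau=t/t_N$ and rescale $(w,\lambda,p,g,y)$ into
$$(w_N,\lambda_N,p_N,g_N,y_N)=\Big(\frac{w}{t_NA},\ \frac\lambda A,\ \frac{t_Np}A,\ \frac gA,\ \frac y{A^2}\Big),\qquad A=A(t_N).$$

**Proposition 6. Rescaled limits**

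Along a subsequence, on compact subsets of $(0,\infty)$, $w_N$ converges in $H^1$, $\lambda_N$ converges in $L^2$, and $y_N\to0$ in $L^1$. The monomials of weak loads converge to exact monomials in $\tau$.

The limit has amplitude 1 at $\tau=1$, and its variables with strong loads vanish. With the limiting matrices $B,D$ and the weak loads only, it minimizes
$$\int\Lambda,\qquad\Lambda=\tfrac12|\dot w|_B^2+p\cdot w+\omega(\lambda),$$
on compact intervals. The competitors are the bounded nonnegative complementary pairs, with the same end values of $w$, whose variables with strong loads vanish.

• *Proof of Proposition 6.* Proposition 5 bounds $w_N$ in $H^1_{\rm loc}$, $\lambda_N$ in $L^\infty_{\rm loc}$ and $y_N$ in $L^1_{\rm loc}$. Weak limits are complementary, because $w_N$ converges uniformly. Variables with strong loads tend to zero by (17), and the monomials converge by (15). The rescaled errors in (13) tend to zero.

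Let $I$ be a compact interval and $\varphi$ a cutoff equal to 1 on $I$.

Suppose first that $A(t_N)=o(\Theta(t_N))$. Let $(\hat w,\hat\lambda)$ be a competitor that agrees with the weak limit outside $I$. Test (13) on $\operatorname{supp}\varphi$ with $(1-\varphi)w_N+\varphi\hat w$ and $1_I\hat\lambda$. Use convexity of the kinetic term where $0<\varphi<1$, then shrink this region. We obtain
$$\limsup\int_I\big(\Lambda(w_N,\lambda_N)+y_N\big)\le\int_I\Lambda(\hat w,\hat\lambda).$$
Lower semicontinuity gives minimality. Taking the weak limit itself as competitor gives the strong convergences.

Otherwise, $\theta=\Theta(t_N)/A(t_N)$ is bounded. By (9), $w_N$ and $\lambda_N$ are $o(\theta)$ in $H^1_{\rm loc}$ and $L^\infty_{\rm loc}$ respectively. For $(\hat w,\hat\lambda)$ supported in $I$ and small $\varepsilon\ge0$, test (13) with $(1-\varphi)w_N+\varepsilon\theta\hat w$ and $\varepsilon\theta\hat\lambda$. This gives
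$$\int\varphi y_N\le\varepsilon\theta\int\big(p\cdot\hat w+g\cdot\hat\lambda\big)+C\varepsilon^2\theta^2+o(\theta).$$
Taking $\varepsilon=0$ shows that $y_N\to0$. Dividing by $\varepsilon\theta$ and letting $\varepsilon\to0$ shows that the limiting weak loads are nonnegative. The limit, which is zero, is then a minimizer. □

## 5) Self-similarity and the induction step

**Proposition 7. A single homogeneous limit**

On a subrange, there are an integer $k\ge-1$ and a gauge $\Theta'=c_Nt^k$ comparable to $A$ such that all limits, rescaled with $\Theta'$ in place of $A$, are the same:

$$w=\tau^{k+1}\beta,\qquad\lambda=\tau^k\lambda^*,\qquad p=\tau^{k-1}\hat p,\qquad g=\tau^k\hat g .\tag{19}$$

Here only the weak components of $p$ and $g$ are meant.

• *Proof of Proposition 7.*

*Step 1: choice of the degree.* By (18), $|a(2t)-a(t)|\le C(F+tA)$ and $A\le C(|w|/t+|a|+F)$. For a fixed power $K$ of 2, it follows that
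$$A(Kt)\le CA(t)+C\sum_{1\le2^j\le K}F(2^jt)+o(A(t)),$$
with $C$ independent of $K$.

Let $F_k$ be the part of $F$ of degree $k\ge1$, and suppose that the monomials of higher degree are $o(A)$. By (15),
$$F_k(Kt)=K^kF_k(t)+o(A(t)),\qquad A(Kt)\le CK^kF_k(t)+CK^{k-1}(\log K)A(t).$$
For large $K$, the ratio $\Phi=F_k/A$ therefore satisfies $\Phi(Kt)\ge\min(2\Phi(t),c)-o(1)$. Together with doubling and (15), this shows that $\Phi$ is persistent.

Apply (R3), starting from the highest degree. On a subrange, either $F_k\ge cA$ for some $k\ge1$, or all monomials of positive degree are $o(A)$.

*Step 2: positive degree.* Suppose that $F_k\ge cA$. By (15), the vector of coefficients $m/t^k$ of degree $k$ has relative variation $O(t_+)$ on the range. Hence $A$ is comparable to some $\Theta'=c_Nt^k$. Every limit has amplitude $O(\tau^k)$ on $(0,\infty)$, so its loads have the form (19), with fixed $\hat p,\hat g$.

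For such a limit, consider Weiss's functional
$$\mathcal W(r)=r^{-2k-1}\int_0^r\Lambda-\frac{k+1}2\,r^{-2k-2}|w(r)|_B^2 .$$
Let $\mathcal W^\circ(r)$ be its value on the homogeneous pair $\big((\tau/r)^{k+1}w(r),(\tau/r)^k\lambda(r)\big)$. Minimality, with a cutoff near 0, gives $\mathcal W^\circ\ge\mathcal W$. Direct differentiation gives, almost everywhere,
$$r\mathcal W'=\tfrac12r^{-2k}\Big|\dot w-\frac{(k+1)w}r\Big|_B^2+(2k+1)(\mathcal W^\circ-\mathcal W).$$

So $\mathcal W$ is nondecreasing. If it is constant on an interval, then $w=\tau^{k+1}\beta$ there and $\mathcal W=\mathcal W^\circ$. On the support $\Sigma$ of $\beta$, the Euler equation reads $k(k+1)(B\beta)_\Sigma=\hat p_\Sigma$. Thus $\Sigma$ determines $\beta$, and it determines $\lambda^*$ by pointwise minimization. There are finitely many such pairs. Call the corresponding values of $\mathcal W$ *critical*.

Define $\mathcal W_N$ by the same formula for the actual motion divided by $c_N$, using the weak loads and integrating from $t_-$. It is bounded. After (R1), its rescalings converge locally uniformly to the functionals of the limits.

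We claim that $\mathcal W_N$ is nondecreasing up to $o(1)$. Otherwise it descends from a fixed level to a lower, noncritical level $c$. Rescale at the first time of this descent when it equals $c$. The limit satisfies $\mathcal W(1)=c$ and $\mathcal W\ge c$ just before 1. It is then constant on an interval, so $c$ is critical, a contradiction.

By (R2), the oscillation of $\mathcal W_N$ is $o(1)$ on a subrange. All limits there are homogeneous. They are finite in number and $w/(t\Theta')$ is continuous, so they coincide.

*Step 3: degree $-1$.* From now on, the monomials of positive degree are $o(A)$. Every limit has $p=0$ and constant $g$. Reparametrizing time shows that $\frac12|\dot w|_B^2-\omega(\lambda)$ is constant along it. Also $-C|g|^2\le\omega(\lambda)\le0$.

Put $A_0^2=A^2-|w|^2/t^2$. In every limit, $A_0(\tau)$ is thus uniformly comparable to $A_0(1)$, and
$$|w(\tau)-w(1)|\le CA_0(1)\,|\tau-1|.$$
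In particular $A(K)\le A(1)/K+CA_0(1)$. As in Step 1, $A_0/A$ is persistent.

Suppose that $A_0=o(A)$, and put $b=|w(t_+)|$. As long as $|w|\le2b$ on $[t,t_+]$, backward integration of (15), followed by (18), gives
$$F(t)\le o(b/t_+)\Big(1+\log\frac{t_+}t\Big),\qquad|a(t)|\le o(b/t_+)\Big(1+\log\frac{t_+}t\Big)^2 .$$
Summing (18) over windows yields $\int_t^{t_+}|\dot w|=o(b)$. Therefore $w=w(t_+)+o(b)$ on the whole range. This is (19) with $k=-1$ and $\Theta'=b/t$.

*Step 4: degree 0.* It remains to treat $A_0\ge cA$. Every limit then satisfies $|w(\tau)|\le C\tau$.

Consider an interval on which $A$ is comparable to a constant, normalized to 1. For a monomial of positive degree, (15) gives $\frac d{dt}|m|\ge|m|/t-C(F+\sigma)$. Hence $\int|p_i|=o(1)$ for weak loads. By (12), Proposition 2 applies to $w$, with $e_i'=p_i$ for strong loads. The weak $g_i$ vary by $o(1)$, and their monomials of degree 0 vary by $O(t_+)$.

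Next consider any interval on which $F=o(A)$. Its limits have no loads, so they are linear in $\tau$, and $A$ is comparable to $|w|/t$. Normalize $|w|/t=1$ at one point. Apply Proposition 2(a) on the maximal interval around this point where $\frac12\le|w|/t\le2$. It shows that this is the whole interval and that $w/t$ converges to a constant on it.

Let $F_0$ be the part of $F$ of degree 0. We deduce that $\Phi=F_0/A$ is persistent. Otherwise there are $t<t'$ with $\Phi(t)\ge\varepsilon$ and $\Phi(t')\to0$. Choose $\delta_N\to0$ much larger than $t_++\Phi(t')$, and consider the interval from the last time when $\Phi=\delta_N$ to $t'$. There $A$ is comparable to a constant and $F_0$ varies by $O(t_+A)$. So $\Phi(t')\ge c\delta_N$, a contradiction.

Apply (R3). If $\Phi=o(1)$, we have already proved (19) with $k=0$. If $\Phi\ge c$, then (15) shows that $A$ is comparable to a constant, and Proposition 2 gives (19) with $k=0$. □

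**Proposition 8. One more joint is decided**

Every prepared range contains a prepared subrange with a strictly smaller set $U$.

• *Proof of Proposition 8.* Start with no strong load and apply Proposition 7.

Suppose that $\beta=\lambda^*=0$. The limit has nonzero amplitude, so $(\hat p,\hat g)\ne0$. Its components are nonnegative because zero is a minimizer. Declare strong the loads with a positive component. By Proposition 6, the new amplitude is $o(\Theta')$, so (17) still holds. We start again, and this can happen at most $2n$ times.

We thus reach $(\beta,\lambda^*)\ne0$. By (9), $\Theta'=o(\Theta)$. The joints in the support of $\beta$ slide with the margin required by (8) for the gauge $\Theta'$. It remains to show that those in the support of $\lambda^*$ are locked at *every* time.

Call a time *bad* if $w_i>0$ for some $i$ with $\lambda_i^*>0$. Suppose that there are bad times $t_N$, and rescale there with $\Theta'$. The vector $\lambda^*$ minimizes the limiting $\omega$ at $\tau=1$ among nonnegative vectors that vanish on the support of $\beta$ and on the strong $g_i$. On intervals shrinking to $\tau=1$, we therefore have
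$$\omega(\lambda)-\omega(\lambda^*)\ge c|\lambda-\lambda^*|^2-o(1).$$
At bad times, $|\lambda-\lambda^*|\ge c$.

For $I_r=[1-r,1+r]$, set
$$\Omega(r)=\frac1r\int_{I_r}\Big[1_{\rm bad}+\sum_{p_i\ {\rm strong}}\min(p_iw_i,\ p_ir,\ 1)\Big].$$
For fixed $r$, Proposition 6 gives $\Omega(r)\to0$ as $N\to\infty$. For fixed $N$, $\Omega(r)\to2$ as $r\to0$, because bad times form an open set. Let $r=r_N\to0$ be the largest radius at most $1/2$ with $\Omega(r)=1/4$.

Let $P$ contain the strong indices for which $p_i(1)r$ stays bounded below. For the others, we may suppose that $p_i(1)r\to0$. Put $y_P=\sum_Pp_iw_i$ and fix a large $R$. On subintervals of $I_{2Rr}$, the rescaled inequality (14) applies with $\lambda^\circ=\lambda^*$, $\ \eta=o(1)$ and $\underline p\ge c/r$, provided that the endpoints are not bad.

Since $\Omega(2Rr)\le1/4$, each component of $I_{2Rr}\setminus I_{Rr}$ contains a time that is not bad and at which $y_P\le n$. Inequality (14) gives
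$$\int_{I_{Rr}}(1_{\rm bad}+y_P)\le Cr+o(r),$$
with $C$ independent of $R$. Each component of $I_{Rr}\setminus I_r$ therefore contains a time that is not bad and at which $y_P\le C/R$. A second use of (14) gives $\Omega(r)\le CR^{-3/2}+o(1)$. This is a contradiction for large $R$.

So there are no bad times. The vector $\Theta'\lambda^*$ is then feasible in the pointwise minimization that defines $\lambda$, and $\lambda/\Theta'\to\lambda^*$ uniformly. Move the support of $\beta$ to $S$ and that of $\lambda^*$ to $L$. Conditions (8) and (9) hold with the gauge $\Theta'$. □

## 6) Structure of the optimal motions

**Theorem 1. Finite number of stick–slip transitions**

Assume (H), and consider the problem (1), (2).

(a) Every local minimizer has finitely many switching times. Between them, $q$, $s$ and $u$ are analytic and extend analytically to the ends of each arc.

(b) For every compact subset of $\mathcal O$, there is a common bound on the number of switching times of all global minimizers with data in that subset.

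• *Proof of Theorem 1.* Suppose that the number of switching times is unbounded on $\mathcal K$. Propositions 3 and 8 give a prepared range with $U=\emptyset$. All regimes are constant on it, which contradicts the definition of a range. This proves finiteness in (a), and (b).

On an arc with constant regimes, let $S$, $L$ and $U$ be the sliding joints, the locked joints and the joints at rest with $|s_i|=1$. The elimination leading to (11) applies with $w=\lambda=0$. The bounded state $X$ thus solves the analytic equation $\dot X=\mathcal F(X)$, and $s,u$ are analytic functions of $X$. □

**Theorem 2. Finite-dimensional reduction**

Under (H), the minimal cost is a subanalytic function on $\mathcal O$. In particular, it is analytic outside a nowhere dense closed subanalytic subset of $\mathcal O$.

• *Proof of Theorem 2.* Fix a closed ball in $\mathcal O$. There is one vector field $\mathcal F$ for each of the $5^n$ choices of regimes. By Theorem 1 and Proposition 1, every global minimizer is a concatenation of boundedly many integral arcs of these fields, starting in a fixed ball. After a bounded subdivision, the arcs are short enough for the flows and the costs to be analytic on a neighbourhood of the parameter set.

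Consider all such concatenations for which $(q,\zeta)$ is continuous, the boundary conditions hold, and the friction law holds at all times. They are motions, and they include all global minimizers. Their parameters form a set definable in the o-minimal structure $\mathbb R_{\rm an}$, whose bounded sets are the relatively compact subanalytic sets [7]. The minimal cost is therefore definable. Analytic stratification [7] gives the last assertion. □

We finally return to the adjoint equation. Let $\xi$ be the vector associated with $u$ by the metric, and put
$$G=\ell-\langle\xi,\psi\rangle+\sum_i\mu_is_i\,\xi^i .$$
We write $\nabla_qG$ for its horizontal derivative, with $s$ fixed and $\zeta,\xi$ parallel. The curvature is normalized so that Jacobi's equation reads $D^2Y/dt^2+R(Y,\zeta)\zeta=0$.

**Theorem 3. Covariant adjoint equation with dry friction**

Assume (H). On each of the finitely many arcs of a local minimizer, there are analytic multipliers $\nu_i$, zero for the sliding joints, such that

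$$\frac{D^2\xi}{dt^2}+R(\xi,\zeta)\zeta+\nabla_qG-\frac D{dt}\partial_\zeta G=\sum_i\dot\nu_i\,dq^i .\tag{20}$$

A locked joint has $\xi^i=0$, and a joint at rest with $|s_i|=1$ has $s_i\xi^i\le0$. At a switching time, the quantities $\rho=\partial_\zeta\mathcal L-\dot u+\nu$ and $H$ are continuous, and so is $u_i$ if $\zeta^i\ne0$.

Suppose that joint $i$ passes between the locked regime and a sliding regime while all other velocities are nonzero. If it stops, $u$ is continuous. If it starts, $u_i$ jumps by twice the jump of the friction force $\mu_is_i$.

• *Proof of Theorem 3.* Define $\nu=\dot u-\partial_\zeta\mathcal L+\rho$ on each arc. By (5), its sliding components vanish. Differentiation gives
$$\ddot u-\frac d{dt}\partial_\zeta\mathcal L+\partial_q\mathcal L=\dot\nu .$$
The left side is the Euler–Lagrange expression of $J$ with $s(t)$ fixed. Under a variation $Y$, the covariant acceleration varies by $D^2Y/dt^2+R(Y,\zeta)\zeta$. Integration by parts puts this expression in the form (20).

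The conditions on $\xi^i$ express the minimality of $s$, since $\partial_{s_i}\mathcal L=\mu_i\xi^i$. The continuity statements come from Proposition 1.

For the last assertion, let $\Delta u$ and $\Delta f$ be the values of $u_i$ and $\mu_is_i$ on the sliding side minus their values on the locked side. On the locked side, $\dot\zeta^i=\xi^i=0$. Continuity of (6) then reduces to $(\Delta u-\Delta f)^2=(\Delta f)^2$. On the sliding side, the acceleration of the joint is $(M^{-1})^{ii}(\Delta u-\Delta f)$. It has the sign of $\Delta f$ at a start and the opposite sign at a stop, weakly. Hence $\Delta u=2\Delta f$ or $\Delta u=0$, respectively. □

## Conclusion

Equation (20) extends the adjoint equation of [9] to dry friction, for the Riemannian quadratic torque cost. Its decomposition into finitely many arcs is proved, not assumed. The Riemannian norm enters through (3), which makes the reduced problem of Section 4 variational with a fixed kinetic form, so that a monotonicity formula is available.

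Analyticity cannot be replaced by smoothness. Take $M=\mathrm{Id}$, $\ \mu_1=\mu_2=1$, $\ \ell=0$ and $\psi=(1,\,1+\chi'(q^1))$. Here $\chi\ge0$ is smooth, compactly supported, and has infinitely many isolated zeros in $(0,T)$. The motion with $q^1=t$, $\ \zeta^2=\chi(t)$ and $s=(1,1)$ has zero cost and infinitely many switching times.

We have not proved a uniform bound near data outside $\mathcal O$, where the bound on the multiplier $\rho$ is lost. Torque constraints, thresholds that depend on the reaction forces, and other torque costs are not covered. In particular, we do not know whether Theorem 1 holds for the Euclidean cost $\sum_iu_i^2$.
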